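# Minimax Optimal Energy and Reserve Policies for Flexible Loads with a Common Deadline under Capacity Reservation, Unbalanced Deployments and Polymatroid Network Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A load that only needs a given amount of energy by a deadline can sell regulation reserve while it consumes. Kefayati and Baldick solved this problem under Markovian prices for a single load, assuming that reserve occupies no capacity and that its deployments cancel within every time slot.

In this paper, we treat a price-taking fleet with a common deadline and a common linear penalty for unserved energy. The fleet shares time-invariant polymatroid limits, such as the ratings of a lossless radial network. Reserve occupies capacity, and its net deployment has zero conditional mean and a given bound on its conditional mean absolute value. We obtain an explicit multi-threshold policy that minimizes the worst-case expected cost. One fixed, price-independent division of network capacity is optimal. Over $T$ slots, each load then has a value function with at most $2T+1$ linear pieces, and all loads use the same thresholds.

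We also examine how far this structure extends. For one load with a known, nondegenerate, finitely supported, zero-mean i.i.d. deployment law, we determine exactly when the number of pieces is $O(T)$ for all price processes. With reservation, this holds if and only if the support lies in $\{-1/K,0,1/K\}$ for an odd $K$. Without reservation it never holds. With different deadlines, computing the optimal cost of a fleet is #P-hard.

## 1. Introduction

Electric vehicles and similar loads can benefit twice from their flexibility. They can move consumption to cheap periods, and they can let the Independent System Operator (ISO) modulate that consumption in return for a reserve payment. These uses interact. Reserve needs headroom in the charger and in the network behind it, and each deployment changes the energy that remains to be bought.

Kefayati and Baldick [1] studied one such load under Markovian energy and reserve prices. They obtained a value function with $T+1$ linear pieces and a recursion for its slopes. Their model reserves no headroom and sets the net deployment in every slot to zero. They name capacity reservation and the coordination of many loads as future work.

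Without random deployments, the single-load problem belongs to a well understood family. For independent prices, the recursion of [1] is that of Derman, Lieberman and Ross [2]. Bardou *et al.* [3] proved piecewise linearity for swing options under general prices, and Secomandi [4] derived threshold policies for rate-limited storage. Xu *et al.* [5] gave a marginal value recursion that accommodates piecewise linear stage costs. With balanced deployments, reservation merely produces such a stage cost, so we do not claim that special case as new.

Random deployments have mostly been handled numerically. Donadee and Ilić [6] solve a Markov decision model approximately, and Lauinger *et al.* [7] reduce a robust bidding problem to a linear program. The closest structural result is that of Meunier and Sossou Edou [8], who prove that a target-inventory policy is optimal for one battery. Their reserve commitment is fixed in advance, so deployments enter as additive noise. In our problem the reserve is chosen in every slot and multiplies the noise.

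For fleets, Xu, Pan and Tong [9] established a partial priority rule. Jeon *et al.* [10] found a two-threshold structure for energy communities that leaves one region to the full Bellman equation. Lyu *et al.* [11] optimize regulation bids and dispatch by stochastic linear programming. Mukhi and Abate [12] describe the deterministic flexibility of a network-constrained fleet by generalized polymatroids.

In this paper, we give an exact solution that covers reservation, unbalanced deployments and a shared network together. It applies to loads with a common deadline and penalty under time-invariant polymatroid limits, and it is optimal in the minimax sense. To our knowledge, the solution is new even for one load. We then classify the finitely supported zero-mean deployment laws that keep the single-load value function linear in size. We also show what fails without the polymatroid and common-deadline assumptions.

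The proof uses three classical tools: the extremal distribution of Ben-Tal and Hochman [13], the lexicographically optimal base of Fujishige [14], and the pricing of nonanticipativity as in Rockafellar and Wets [15]. The new step is that *one* set of scenario prices certifies optimality at *every* demand level. The certificate can therefore be applied to a whole fleet.

Section 2 presents the model and Section 3 the results. Section 4 works through an example, and Section 5 concludes. The proofs are in the appendices.

## 2. System Model

An aggregator controls loads $\mathcal N=\{1,\dots,N\}$ during the unit-length slots $t=0,\dots,T-1$. The vector of remaining demands is $d_t$, and every entry of $d_0$ is positive. We write $z(S)=\sum_{n\in S}z_n$ and $a\wedge b=\min\{a,b\}$.

Prices are driven by a Markov process $\theta_t$ on a standard Borel space, whose transitions are unaffected by decisions and deployments. At the start of slot $t$ the aggregator observes $\theta_{t+1}$. This determines the energy price $\pi_t^e$, the reserve price $\pi_t^r$ and a number $\kappa_t\in[0,1]$. We assume that future prices have finite first moments from every state. The model of [1] has $\theta_{t+1}=(\pi_t^e,\pi_t^r)$, and taking the whole history as the state allows arbitrary dependence.

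At every instant, the vector of powers must lie in

$$P=\{z\ge0:\ z(S)\le\rho(S)\text{ for all }S\subseteq\mathcal N\}.$$

Here $\rho$ is nondecreasing and submodular, $\rho(\emptyset)=0$, and $\rho(\{n\})>0$. Such a set is called a polymatroid. Charger, line and transformer ratings in a lossless radial network give one.

After observing $\theta_{t+1}$, the aggregator announces a total baseline $e_t$ and a total reserve $r_t\ge0$. The ISO sends a signal $\sigma_t:[0,1]\to[-1,1]$, and the aggregator chooses powers $z_t(\tau)$ such that

$$z_t(\tau)\in P,\qquad z_t(\tau)(\mathcal N)=e_t-\sigma_t(\tau)r_t,\qquad d_{t+1}=d_t-\int_0^1z_t(\tau)\,d\tau\ge0.\tag{1}$$

Both the capacity and the signal may be redistributed among the loads at any time. For one load with rating $\bar e$, following every signal requires $r_t\le e_t$ and the reservation constraint $e_t+r_t\le\bar e$.

The net deployment per unit of reserve is $\xi_t=\int_0^1\sigma_t(\tau)\,d\tau$. A law for the signals is *admissible* if, conditionally on the past and on $(\theta_{t+1},e_t,r_t)$,

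$$\mathbb E[\xi_t]=0,\qquad \mathbb E|\xi_t|\le\kappa_t.\tag{2}$$

The choice $\kappa_t=0$ gives balanced deployments, and $\kappa_t=1$ admits every zero-mean deployment. A policy is feasible if (1) holds almost surely under every admissible law. The objective is

$$J_0^*(d_0,\theta_0)=\inf_{\text{policies}}\ \sup_{\text{admissible laws}}\ \mathbb E\Big[\sum_{t=0}^{T-1}(\pi_t^ee_t-\pi_t^rr_t)+\hat m_T\,d_T(\mathcal N)\Big],\tag{3}$$

where $\hat m_T$ is the penalty per unit of unserved energy. By (2), settling the deployed energy at $\pi_t^e$ would not change the objective.

We single out one admissible law and call it the *extremal law*. Under it, the signals $\sigma_t\equiv-1$ and $\sigma_t\equiv1$ each have conditional probability $\kappa_t/2$. Otherwise, $\sigma_t$ equals $-1$ in the first half of the slot and $1$ in the second.

## 3. Optimal Energy Consumption and Reserve Provision Policy with Capacity Reservation

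We begin with the main theorem and its computational consequences. Two further theorems then describe the limits of this structure.

Define individual caps $\bar e_n$ by progressive filling. Starting from zero, raise all caps in proportion to the demands $d_{0,n}$. Freeze a load as soon as it belongs to a *tight* set, meaning a set with $\bar e(S)=\rho(S)$. Continue until all loads are frozen. The result is the lexicographically optimal base of [14].

Put

$$h_n=\bar e_n/2,\qquad A_t=\pi_t^e-(\pi_t^r)^+,\qquad B_t=\pi_t^e+(\pi_t^r)^+,\qquad\langle s\rangle=s^+\wedge1.$$

Within slot $t$ we write $m^j,A,B,\kappa$ for $m_{t+1}^j(\theta_{t+1}),A_t,B_t,\kappa_t$. We use the conventions $m^0=-\infty$ and $0\cdot\infty=0$.

**Theorem 1.** *Consider the system (1)–(3).*

*(a) The optimal cost is*

$$J_0^*(d_0,\theta_0)=\sum_{n\in\mathcal N}\sum_{j\ge1}m_0^j(\theta_0)\big[(d_{0,n}-(j-1)h_n)^+\wedge h_n\big].\tag{4}$$

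*The coefficients are given by $m_T^j=\hat m_T$ and*

$$m_t^j(\theta_t)=\mathbb E\big[m^j-H_j+H_{j-1}\,\big|\,\theta_t\big],\tag{5}$$

*where $H_0=0$ and, for $j\ge1$,*

$$\begin{aligned}H_j=\max\Big\{&0,\ \ \tfrac12(m^j-A),\ \ m^j-\tfrac12(A+B),\ \ m^j-A-\tfrac\kappa2(m^j-m^{j-1}),\\&m^j-A+\tfrac12(m^{j-1}-B),\ \ m^j-A+m^{j-1}-B\Big\}.\end{aligned}\tag{6}$$

*They are nondecreasing in $j$ and equal $\hat m_T$ for $j>2(T-t)$. Hence, for a fixed cap, each load's term in (4) is convex with at most $2T+1$ linear pieces.*

*(b) The following policy is optimal. In slot $t$, let*

$$k=\#\{j\ge1:m^j\le A\},\qquad l=\#\{j\ge1:m^j\le B\}.$$

*For load $n$, put $X=d_{t,n}/h_n$. If*

$$k=l<\infty\quad\text{and}\quad2\pi_t^r\le\kappa(m^{k+1}-m^k),\tag{7}$$

*take $x=y=\langle(X-k)/2\rangle$. Otherwise take*

$$\begin{aligned}x&=\begin{cases}\langle X-k\rangle&\text{if }A<\kappa m^k+(1-\kappa)m^{k+1},\\ \langle(X-k)/2\rangle&\text{otherwise,}\end{cases}\\ y&=\begin{cases}\langle X-l-1\rangle&\text{if }B\ge\kappa m^{l+1}+(1-\kappa)m^l,\\ \langle(X-l)/2\rangle&\text{otherwise,}\end{cases}\end{aligned}\tag{8}$$

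*with $x=0$ if $k=\infty$ and $y=0$ if $l=\infty$. Load $n$ contributes $e_{t,n}=h_n(x+y)$ and $r_{t,n}=h_n(x-y)$ to the announcement, and it draws the power $e_{t,n}-\sigma_t(\tau)r_{t,n}$.*

*(c) This policy also minimizes expected cost under the extremal law. That remains true if the aggregator learns the whole signal $\sigma_t$ immediately after announcing $(e_t,r_t)$.*

Appendix A contains the proof.

Theorem 1 gives the following algorithm:

1. Compute the coefficients backward in time from (5).
2. Compute the caps once, from the initial demands and the network.
3. In each slot, broadcast $k$, $l$ and the applicable case of (7)–(8). Each load then uses only its own demand and cap.

The first step involves $T(T+1)$ coefficient functions, whatever the fleet and the network. If the states $\theta_t$ are independent, the coefficients are numbers, and $O(T^2)$ expectations suffice. This is the order obtained in [1] for one load with neither reservation nor net deployments. Moreover, reallocating capacity after prices or deployments have been observed cannot lower the worst-case cost.

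Condition (7) has a simple economic meaning. Consider a load that could reach the breakpoint $k$ exactly. A small amount of reserve exposes it to the change of slope there, at an expected cost of $\frac\kappa2(m^{k+1}-m^k)$ per unit. Under (7) the reserve price does not exceed this cost, and no reserve is offered.

The problem of [1] is equivalent to the case $N=1$, $\kappa_t=0$, with energy price $A_t$ and reserve price zero. The coefficients then agree in pairs, and (5) reduces to their recursion,

$$m_t^{2j}=\mathbb E\big[\operatorname{median}(m^{2j-2},A,m^{2j})\,\big|\,\theta_t\big].$$

Our thresholds depend on the current price state. The statement in [1] replaces them by constants, which is not possible in general. In that model, take $T=2$, $d_0=\bar e=1$, $\hat m_T=10$ and second-slot prices $(\pi_0^e/2,0)$. At first-slot prices $(1,0)$ the load should wait. At $(6,4)$ it should consume, although the effective price $A_0$ is higher.

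We next ask whether a similarly small solution exists when the deployment law is known. Consider one load with $\bar e=1$ that minimizes expected cost subject to

$$d_{t+1}=d_t-e_t+\xi_tr_t\ge0\quad\text{almost surely}.$$

Its actions satisfy $0\le r_t\le e_t$, together with $e_t+r_t\le1$ under reservation, or $e_t\le1$ without it.

**Theorem 2.** *Let the $\xi_t$ be i.i.d. and independent of prices, with mean zero and finite support $\Xi\subset[-1,1]$, $\Xi\ne\{0\}$. For every price process of Section 2, the optimal expected cost is piecewise linear in $d_0$. Let $p_T$ be the largest possible number of pieces. This number is attained whenever the price pairs are independent across slots and have support $\mathbb R^2$.*

*(a) With reservation, $p_T=O(T)$ if and only if $\Xi\subseteq\{-1/K,0,1/K\}$ for an odd positive integer $K$. In that case $p_T\le2KT+1$. Every other support has $p_T=\Omega(T^2)$, and every other rational support has $p_T=2^{\Omega(T)}$.*

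*(b) Without reservation, $p_T>2^{T-3}$ for all $T\ge3$.*

*The implied constants may depend on $\Xi$.*

Appendix B contains the proof.

Thus the linear bound of [1] does not survive any of these deployment laws in its own model. Reservation restores it precisely for the family in (a). Rationality is needed for the exponential bound in (a): Appendix B also shows that $\Xi=\{\pm(\sqrt5-2)\}$ gives $p_T=\Theta(T^2)$.

Finally, we turn to the assumptions on the fleet.

**Theorem 3.** *Let $\pi_t^r=0$, $\kappa_t=0$ and $\hat m_T=1$.*

*(a) Replace $P$ by a nonempty compact convex set $Q\subset\mathbb R_+^N$ that is closed under decreasing coordinates within $\mathbb R_+^N$. Suppose that, for every $T$ and every positive $d_0$, some vector of fixed caps $\bar e\in Q$ is optimal for all deterministic price sequences. Then $Q$ is a polymatroid.*

*(b) If loads may have different deadlines, computing the optimal expected cost exactly is #P-hard. This holds with only charger ratings and one feeder rating, integer data encoded in binary, and independent prices uniform on $\{0,1\}$.*

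Appendix C contains the proof. Part (a) is a scheduling counterpart of Schoot Uiterkamp's characterization of submodular polyhedra [16]. Part (b) uses a counting reduction of a kind familiar in stochastic programming [17].

## 4. Numerical Analysis

We illustrate Theorem 1 on an instance that can be checked by hand. Let $T=2$ and $\hat m_T=16$. The first price pair is $(12,3)$, and the second is $(4,2)$ or $(12,2)$ with equal probability.

Two loads have demands $(3.5,2.5)$ and charger ratings $(2,3)$, and they share a feeder rated $4$. Progressive filling gives $\bar e=(2,2)$. For constant $\kappa$, we obtain:

| $\kappa$ | $(m_1^1,m_1^2)$ | $(m_0^1,\dots,m_0^4)$ | First $(e,r)$, load 1 | First $(e,r)$, load 2 | $J_0^*$ |
|---|---|---|---|---|---|
| $0$ | $(6,10)$ | $(6,9,10,15)$ | $(1.5,0.5)$ | $(1,1)$ | $52.5$ |
| $1/2$ | $(8,8)$ | $(8,8,11,13)$ | $(1.5,0.5)$ | $(0.5,0.5)$ | $55$ |
| $1$ | $(8,8)$ | $(8,8,12,12)$ | $(1.5,0)$ | $(0.5,0)$ | $56$ |

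In the middle row, the first slot costs $21$. Under the extremal law, each load is then left with demand $1.5$, $2$ or $2.5$, with probabilities $1/4,1/2,1/4$. Its expected remaining cost is $17$, so the total is $55$. The reserve offered falls from $1.5$ to $0$ as $\kappa$ grows.

## 5. Conclusion

For loads with a common deadline and penalty under time-invariant polymatroid limits, we solved the minimax problem with capacity reservation and unbalanced deployments exactly. The solution consists of fixed individual caps and one shared family of $O(T^2)$ threshold functions. We also identified all finitely supported zero-mean i.i.d. deployment laws that preserve a single-load value function of linear size.

Under a known admissible law other than the extremal one, our policy costs at most (4) but need not be optimal. Theorems 2 and 3 suggest studying approximation for general known laws and for different deadlines.

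## Appendix A. Proof of Theorem 1

We first prove a lemma about the network and a lemma about one load. We then combine them by backward induction.

A *list* is a nondecreasing real sequence $m=(m^j)_{j\ge1}$ that eventually equals $\hat m_T$. Define

$$V_m(X)=\sum_{j\ge1}m^j\langle X-j+1\rangle\quad(X\ge0),\qquad V_m(X)=+\infty\quad(X<0).$$

This function is convex, and $\partial V_m(j)=[m^j,m^{j+1}]\cap\mathbb R$ for integers $j\ge0$.

Let $I_am$ be the list obtained by inserting the number $a$, that is,

$$(I_am)^j=\min\{m^j,\max\{a,m^{j-1}\}\}.$$

The value $V_m(X)$ is the least cost of buying $X$ units from unit lots priced $m^1,m^2,\dots$. Therefore

$$V_{I_am}(X)=\min_{0\le s\le1}\{as+V_m(X-s)\}.\tag{9}$$

For a vector $d\ge0$, put

$$U_j(d)=\max_{S\subseteq\mathcal N}\{d(S)-j\rho(S)/2\},\qquad\Psi_m(d)=\sum_{j\ge1}m^j\big(U_{j-1}(d)-U_j(d)\big).$$

We have $U_0(d)=d(\mathcal N)$, and $U_j(d)=0$ for large $j$. Set $U_\infty=0$. Both $V_m$ and $\Psi_m$ are linear in $m$ on their domains.

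**Lemma 1.** *Let $m$ be a list.*

1. *If $z\in\frac12P$, $z\le d$ and $a\in\mathbb R$, then $a\,z(\mathcal N)+\Psi_m(d-z)\ge\Psi_{I_am}(d)$.*
2. *The caps satisfy $\bar e\in P$, $\bar e_n>0$ and $\Psi_m(d_0)=\sum_nh_nV_m(d_{0,n}/h_n)$.*

*Proof.* 1. Let $c_m(s)=\#\{j\ge1:m^j\le s\}$, and fix $a_0\le a\wedge m^1$. Substituting $m^j=a_0+\int_{a_0}^\infty\mathbf 1\{j>c_m(s)\}\,ds$ and telescoping gives

$$\Psi_m(d)=a_0\,d(\mathcal N)+\int_{a_0}^\infty U_{c_m(s)}(d)\,ds.$$

The same formula holds for $I_am$, whose counting function is $c_m(s)+\mathbf 1\{s\ge a\}$.

Since $z(S)\le z(\mathcal N)$ and $z(S)\le\rho(S)/2$, we have

$$U_j(d-z)\ge U_j(d)-z(\mathcal N),\qquad U_j(d-z)\ge U_{j+1}(d).$$

Use the first inequality for $s<a$ and the second for $s\ge a$. This yields

$$\Psi_m(d-z)\ge\Psi_{I_am}(d)-a_0z(\mathcal N)-(a-a_0)z(\mathcal N),$$

which is the claim.

2\. Progressive filling stays in $P$. The caps are positive because $\rho$ is positive on nonempty sets. If $S$ and $S'$ are tight, then

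$$\bar e(S\cup S')+\bar e(S\cap S')=\rho(S)+\rho(S')\ge\rho(S\cup S')+\rho(S\cap S'),$$

so $S\cup S'$ is tight. Hence the set of loads frozen by any given moment is tight, and it stays tight.

Loads freeze in increasing order of $\bar e_n/d_{0,n}$, with ties freezing together. Thus each set $\{n:d_{0,n}>jh_n\}$ is tight. For every $S$,

$$d_0(S)-j\rho(S)/2\le d_0(S)-jh(S)\le\sum_n(d_{0,n}-jh_n)^+,$$

and that tight set gives equality. So $U_j(d_0)=\sum_n(d_{0,n}-jh_n)^+$. Substitution in the definition of $\Psi_m$ finishes the proof. ∎

Now fix a list $m$, the current prices and $\kappa$, and write $V=V_m$. Define

$$W_X(x,y)=Ax+By+\tfrac\kappa2V(X-2x)+\tfrac\kappa2V(X-2y)+(1-\kappa)V(X-x-y),$$

omitting terms of weight zero.

**Lemma 2.** *There are real numbers $a_0,a_1,b_0,b_1$, independent of $X$, that satisfy*

$$\kappa a_1+(1-\kappa)a_0=A,\qquad\kappa b_1+(1-\kappa)b_0=B\tag{10}$$

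*and have the following property. Let*

$$M=\tfrac\kappa2I_{a_1}I_{a_1}m+\tfrac\kappa2I_{b_1}I_{b_1}m+(1-\kappa)I_{a_0}I_{b_0}m.\tag{11}$$

*For every $X\ge0$, the pair $(x,y)$ of Theorem 1(b) satisfies $y\le x$ and*

$$W_X(x,y)=\min_{[0,1]^2}W_X=V_M(X).$$

*Proof.* The inequality $y\le x$ follows from $k\le l$ and $\langle s-1\rangle\le\langle s/2\rangle\le\langle s\rangle$.

Under (10),

$$\begin{aligned}W_X(x,y)={}&\tfrac\kappa2\big[2a_1x+V(X-2x)\big]+\tfrac\kappa2\big[2b_1y+V(X-2y)\big]\\&+(1-\kappa)\big[a_0x+b_0y+V(X-x-y)\big].\end{aligned}\tag{12}$$

By (9), the weighted sum of the separate minima of the three brackets is $V_M(X)$. It therefore suffices to choose the four numbers so that the stated pair minimizes every bracket of positive weight. If $\kappa=0$, we always take $a_0=a_1=A$ and $b_0=b_1=B$.

*Case 1: (7) holds.* We first place all four numbers in $\partial V(k)$, with $a_0=b_0$. For $\kappa=0$ this is already so, because $A=B$.

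For $\kappa>0$, condition (7) lets us choose an interval $[a_1,b_1]$ of length $(B-A)/\kappa$ with

$$[A,B]\subseteq[a_1,b_1]\subseteq\partial V(k).$$

If $\kappa<1$, then (10) gives $A\le a_0=b_0\le B$. If $\kappa=1$, take $a_0=b_0=A$.

Up to a constant, each bracket now has the form $V(u)-cu$, with $u\in[X-2,X]$ and $c\in\partial V(k)$. The point of that interval nearest to $k$ is a minimizer, and the policy selects it.

*Case 2: (7) fails.* Call the upper alternatives in (8) the first rules and the lower ones the second rules. If $k=\infty$, take $a_0=a_1=A$. If $l=\infty$, take $b_0=b_1=B$. For finite indices and $\kappa=0$, the first rules apply. For finite indices and $\kappa>0$, make the following choices.

| Rule in force | Set | Solve (10) for |
|---|---|---|
| First rule for $x$ | $a_1=m^k$ | $a_0$ |
| Second rule for $x$ | $a_0=m^{k+1}$ | $a_1$ |
| First rule for $y$ | $b_1=m^{l+1}$ | $b_0$ |
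| Second rule for $y$ | $b_0=m^l$ | $b_1$ |

These choices are well defined. Either first rule forces $\kappa<1$, and the first rule for $x$ forces $k\ge1$. Also $l\ge1$, since $l=0$ and $\kappa>0$ would imply (7).

For finite indices we have $m^k\le A<m^{k+1}$ and $m^l\le B<m^{l+1}$. Together with the conditions in (8), these give

$$a_0,a_1\in\partial V(k),\qquad b_0,b_1\in\partial V(l).$$

We claim that $a_0\le b_0$. If $k<l$, then $a_0\le m^{k+1}\le b_0$. If $k=l=\infty$, the claim is $A\le B$. If $k=l<\infty$, failure of (7) gives $B-A>\kappa(m^{k+1}-m^k)$. Both first rules then apply, and

$$(1-\kappa)(b_0-a_0)=B-A-\kappa(m^{k+1}-m^k)>0.$$

Consider the first bracket of (12), with $\kappa>0$. We must show that $u=X-2x$ minimizes $V(u)-a_1u$ on $[X-2,X]$.

- If $k=\infty$, this function is nonincreasing, and $u=X$.
- Under the second rule, $u$ is the point nearest to the global minimizer $k$.
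- Under the first rule, every point of $[k-1,k]$ is a global minimizer. The policy gives $u=X$ for $X\le k$, then $u=2k-X\in[k-1,k]$ for $k\le X\le k+1$, and finally $u=X-2\ge k-1$. Each choice is optimal.

For the second bracket, we must show that $v=X-2y$ minimizes $V(v)-b_1v$ on the same interval. The cases $l=\infty$ and the second rule are as above. Under the first rule, every point of $[l,l+1]$ is a global minimizer. The policy gives $v=X$ for $X\le l+1$, then $v=2l+2-X\in[l,l+1]$ for $l+1\le X\le l+2$, and finally $v=X-2\ge l$. Again each choice is optimal.

For the third bracket, let $w=X-x-y$. By convexity, it suffices to find $\lambda\in\partial V(w)$ with

$$\lambda\le a_0\text{ if }x<1,\quad\lambda\ge a_0\text{ if }x>0,\quad\lambda\le b_0\text{ if }y<1,\quad\lambda\ge b_0\text{ if }y>0.$$

There are six possibilities, and we use $a_0\le b_0$ throughout.

1. If $x=y=0$, then $w\le k$, so some subgradient is at most $a_0$.
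2. If $0<x<1$ and $y=0$, take $\lambda=a_0$. The first rule gives $w=k$. The second gives $k<w<k+1$ and $a_0=m^{k+1}$.
3. If $x=1$ and $y=0$, then $k\le w\le l$. Take $a_0$ if $w=k$, take $b_0$ if $w=l$, and take any subgradient otherwise.
4. If $x=1$ and $0<y<1$, take $\lambda=b_0$. The first rule gives $w=l$. The second gives $l-1<w<l$ and $b_0=m^l$.
5. If $x=y=1$, then $w\ge l$, so some subgradient is at least $b_0$.
6. If $x<1$ and $y>0$, then $l<X<k+2$. We cannot have $k=l$, because both first rules would apply and would give $k+1<X<k+1$. So $l=k+1$, and both second rules must apply. Then $w=k+\frac12$, and $\lambda=m^{k+1}=a_0=b_0$ works.

This proves the lemma. ∎

We now prove the theorem.

*The recursion.* At an integer $X=j$, the minimizing pair is one of

$$(0,0),\quad(\tfrac12,0),\quad(\tfrac12,\tfrac12),\quad(1,0),\quad(1,\tfrac12),\quad(1,1).$$

For $j\ge1$, the corresponding values of $V_m(j)-W_j(x,y)$ are the six entries of (6), in that order. At $j=1$, our conventions assign $-\infty$ to exactly the infeasible pairs. Hence $V_M(j)=V_m(j)-H_j$ for all $j\ge0$, and

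$$M^j=m^j-H_j+H_{j-1}.$$

Thus (5) says that $m_t=\mathbb E[M\mid\theta_t]$. Formula (6) is measurable and grows at most linearly in the prices and finite coefficients, so these expectations exist by backward induction. By (11), $M$ is a list, and its constant tail begins at most two places later than that of $m$. This proves the stated properties of the coefficients.

*Lower bound.* Take any feasible policy under the extremal law. Condition on the history through the announcement in slot $t$. Put

$$g_t=\pi_t^ee_t-\pi_t^rr_t,\qquad\bar x=(e_t+r_t)/2,\qquad\bar y=(e_t-r_t)/2.$$

Since $r_t\ge0$, equation (10) gives

$$g_t\ge A\bar x+B\bar y=\tfrac\kappa2(2a_1\bar x)+\tfrac\kappa2(2b_1\bar y)+(1-\kappa)(a_0\bar x+b_0\bar y).$$

By convexity of $P$, the energy vector delivered in each half of the slot belongs to $\frac12P$. Under the three signals, the totals of these two vectors are $(\bar x,\bar x)$, $(\bar y,\bar y)$ and $(\bar x,\bar y)$, respectively.

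Apply the first part of Lemma 1 twice for each signal of positive probability, with prices $(a_1,a_1)$, $(b_1,b_1)$ and $(a_0,b_0)$. By (11) and linearity,

$$g_t+\mathbb E\,\Psi_m(d_{t+1})\ge\Psi_M(d_t).$$

This argument allows the dispatch to depend on the whole signal.

Averaging over $\theta_{t+1}$ replaces the right side by $\Psi_{m_t(\theta_t)}(d_t)$. Since $\Psi_{m_T}(d)=\hat m_Td(\mathcal N)$, backward induction shows that the expected total cost is at least $\Psi_{m_0(\theta_0)}(d_0)$. By the second part of Lemma 1, this is the right side of (4).

*Upper bound.* Use the policy in (b) under any admissible law. Load $n$ always draws between $2h_ny\ge0$ and $2h_nx\le\bar e_n$, so the power vector lies in $P$. Its next demand is

$$h_n\big(X-x-y+\xi_t(x-y)\big).$$

This is nonnegative because $W_X(x,y)$ is finite. For $\kappa>0$ finiteness gives $X-2x\ge0$. For $\kappa=0$ it gives $X-x-y\ge0$, and $\xi_t=0$ almost surely.

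The load's stage cost is $h_n(Ax+By)$. This is immediate if $\pi_t^r\ge0$. If $\pi_t^r<0$, then $A=B$ and the policy has $x=y$.

For $\kappa>0$, let $f(\xi)=V_m(X-x-y+\xi(x-y))$. Convexity gives

$$f(\xi)\le f(0)+\xi^+\big(f(1)-f(0)\big)+(-\xi)^+\big(f(-1)-f(0)\big).$$

By (2), $\mathbb E\xi_t^+=\mathbb E(-\xi_t)^+\le\kappa/2$. Since $f(1)+f(-1)\ge2f(0)$, we obtain the bound of [13]:

$$\mathbb Ef(\xi_t)\le\tfrac\kappa2f(-1)+\tfrac\kappa2f(1)+(1-\kappa)f(0).$$

For $\kappa=0$ this bound is trivial. Lemma 2 now gives

$$h_n(Ax+By)+\mathbb E\big[h_nV_m(d_{t+1,n}/h_n)\big]\le h_nV_M(d_{t,n}/h_n).$$

Sum over $n$, average over $\theta_{t+1}$ and induct backward. The expected total cost is at most the right side of (4). The two bounds together prove (a), (b) and (c). ∎

## Appendix B. Proof of Theorem 2

We first derive an exact recursion for the set of breakpoints.

Let $\mathcal A$ be the triangle of actions. Let $J$ be convex and piecewise linear on $[0,\infty)$, and infinite elsewhere. Let $L$ be its finite set of breakpoints, including $0$, so that $J$ has $|L|$ pieces. Put

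$$\Phi(d,e,r)=\mathbb EJ(d-e+\xi r)\quad\text{for }(e,r)\in\mathcal A,$$

and $\Phi=+\infty$ otherwise. The Bellman minimization at prices $\pi$ is

$$J^\pi(d)=\min_{e,r}\{\pi^ee-\pi^rr+\Phi(d,e,r)\}.$$

Consider the planes $d-e+\xi r=u$ for $\xi\in\Xi$ and $u\in L$, together with the three planes given by the sides of $\mathcal A$. A *vertex* is a point of the domain of $\Phi$ at which the normals of the planes through it span $\mathbb R^3$. Let $\Gamma(L)$ be the finite set of $d$-coordinates of vertices. The map $\Gamma$ preserves inclusion.

**Lemma 3.** *Every breakpoint of $J^\pi$ belongs to $\Gamma(L)$. Each point of $\Gamma(L)$ is a breakpoint of $J^\pi$ for all $\pi$ in a nonempty open set.*

*Proof.* Let $d^*$ be a breakpoint, and choose $\lambda$ in the interior of $\partial J^\pi(d^*)$. The minimizers of $\Phi+\pi^ee-\pi^rr-\lambda d$ form a nonempty compact convex set on which $d=d^*$.

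An extreme point of this set is a vertex. Otherwise, some direction would be parallel to all planes through it. The function would then be finite and affine on a short segment centered at that point, and the whole segment would consist of minimizers.

Conversely, at a vertex, $\partial\Phi$ is a translate of a sum of nondegenerate segments and rays whose directions span $\mathbb R^3$. It therefore has nonempty interior. Moreover, $(\lambda,-\pi^e,\pi^r)\in\partial\Phi(d,e,r)$ implies $\lambda\in\partial J^\pi(d)$. So, for an open set of prices, $\partial J^\pi(d)$ contains more than one point. ∎

Define $L^0=\{0\}$ and $L^{s+1}=\Gamma(L^s)$. The slope jump of an expectation of convex functions is the expectation of their nonnegative slope jumps. By Lemma 3 and the Bellman equation, the breakpoints with $s$ slots remaining lie in $L^s$ for every price process. They equal $L^s$ for independent prices with full support. Hence $p_T=|L^T|$.

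The normals $(1,-1,\xi)$ span a plane that contains the normal of the side $r=0$. A vertex therefore arises in one of two ways: from a corner of $\mathcal A$ and one breakpoint, or from a side other than $r=0$ and two distinct values of $\xi$.

The corners $(0,0)$ and $(1,0)$ give $L^s\cup(L^s+1)\subseteq L^{s+1}$. In particular, $2\in L^2$. Possible next states differ by at most $2$, so an action is feasible whenever one of them is at least $2$.

*Part (b).* Choose $\xi<0<\xi'$ in $\Xi$. The corner $(1,1)$ shows that $3-\xi'$ and $3-\xi$ belong to $L^3$.

Suppose that $u<u'$ lie in $L^s$, with $u\ge2$ and $u'-u\le\xi'-\xi$. On the side $e=1$, solve

$$d-1+\xi r=u,\qquad d-1+\xi'r=u'.$$

The solution is a vertex with $u+1<d<u'+1$. Thus $R$ breakpoints in an interval of length $\xi'-\xi$ within $[2,\infty)$ produce at least $2R-1$ breakpoints in its translate by one. Starting from $R=2$ at $s=3$ gives $p_T\ge2^{T-3}+1$.

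*Part (a).* Associate $\alpha=(1-\xi)/2\in[0,1]$ with each $\xi\in\Xi$. The corners $(0,0)$, $(1,0)$ and $(\frac12,\frac12)$ produce

$$u,\qquad u+1,\qquad u+\alpha.\tag{13}$$

For $\alpha<\alpha'$ put $\delta=\alpha'-\alpha$. When $0\le u-u'\le\delta$, the sides $e=r$ and $e+r=1$ produce, respectively,

$$u+\frac\alpha\delta(u-u'),\qquad1+u-\frac{1-\alpha}\delta(u-u').\tag{14}$$

Every point of $L^{s+1}$ has one of these forms with $u,u'\in L^s$, and all such points with $u\ge2$ occur. Also $L^s\subset[0,s]$, because a vertex has $d=u+e-\xi r\le u+1$.

Suppose that $\Xi\subseteq\{-1/K,0,1/K\}$ with $K$ odd. Each $\alpha$ is then one of $\frac{K-1}{2K},\frac12,\frac{K+1}{2K}$. For every pair, both $\alpha/\delta$ and $(1-\alpha)/\delta$ are integers. Hence $L^s\subset\frac1{2K}\mathbb Z$, and $p_T\le2KT+1$.

Suppose next that some $\alpha$ is irrational. By (13), $L^T$ contains the distinct points $2+i+j\alpha$ for all nonnegative integers with $i+j\le T-2$. Hence $p_T=\Omega(T^2)$.

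It remains to treat a rational support outside the stated family. Since the mean is zero, there are pairs $\alpha<\frac12<\alpha'$. Write such a pair as $\alpha=i/n$, $\alpha'=j/n$, with $\gcd(i,j,n)=1$.

If $j-i=1$, then $n=2i+1$, and the two deployments are $\pm1/n$. If this held for every such pair, each positive support point would be the negative of each negative one, and $\Xi$ would belong to the family. So some pair has $D=j-i\ge2$.

The number $D$ cannot divide both $i$ and $n-i$. One of the rules (14) is therefore

$$(u,u')\longmapsto\varepsilon+u+\frac ab(u-u'),$$

where $\varepsilon\in\{0,1\}$, $\gcd(a,b)=1$ and $2\le b\le D$.

Suppose that $L^s$ contains $\{z+\eta p:p=0,\dots,R\}$, with $z\ge2$ and $0<\eta\le1/n$. Apply the rule to $u=z+\eta p$ and $u'=u-\eta p'$, where $b\le p\le R$ and $0\le p'<b$. This is allowed because $b\eta\le\delta$. It gives the points

$$z+\varepsilon+\frac\eta b(bp+ap').$$

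Every integer $q$ with $b^2+|a|b\le q\le bR-|a|b$ equals $bp+ap'$ for such a pair. Indeed, choose $p'$ with $ap'\equiv q\pmod b$ and solve for $p$.

So $L^{s+1}$ contains a progression in $[2,\infty)$ with step $\eta/b$ and $R'=bR-C$ steps, where $C=b(b+2|a|)$. Since $b\ge2$,

$$R'-C\ge b(R-C).$$

Finally, $\gcd(i,j,n)=1$ implies that (13) generates every sufficiently large multiple of $1/n$. Some $L^{s_0}$ thus contains an initial progression with $R>C$. Iteration gives $p_T\ge b^{T-s_0}$ for $T\ge s_0$. ∎

*The quadratic example.* Let $\Xi=\{\pm(\sqrt5-2)\}$ and $\varphi=(1+\sqrt5)/2$. We use algebraic conjugation, as in Pinch [18].

Here $\alpha=2-\varphi$ and $\alpha'=\varphi-1$. The rules (14) become $u+\varphi(u-u')$ and $1+u'+\varphi(u'-u)$, so $L^T\subset\mathbb Z[\varphi]$. Conjugation sends $\varphi$ into $(-1,0)$, and it turns both rules into convex combinations plus $0$ or $1$. The increments in (13) have conjugates of absolute value below $3$.

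Every $u\in L^T$ therefore has $0\le u\le T$ and a conjugate $\bar u$ with $|\bar u|\le3T$. The pairs $(u,\bar u)$ lie in a planar lattice, so $p_T=O(T^2)$. Part (a) gives the matching lower bound.

## Appendix C. Proof of Theorem 3

In both parts energy prices are $0$ or $1$. The total cost is then the total demand minus the energy delivered in free slots.

*Part (a).* Put $\rho(S)=\max_{z\in Q}z(S)$, and fix an ordering of the loads. For a large integer $R$, let

$$d_{0,n}=R^{2(N-n)+2},\qquad j_k=R^{2(N-k)+1},\qquad T=j_1.$$

Then $d_{0,n}/j_k\ge R$ for $n\le k$, and $d_{0,n}/j_k\le1/R$ for $n>k$.

Suppose that exactly $j_k$ slots are free. Without individual caps, the fleet can receive at least $j_k\rho(\{1,\dots,k\})$ free energy. With caps $\bar e$, it receives at most $\sum_n(d_{0,n}\wedge j_k\bar e_n)$. The assumed caps must therefore satisfy

$$\bar e(\{1,\dots,k\})\ge\rho(\{1,\dots,k\})-N/R\qquad\text{for all }k.$$

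Letting $R\to\infty$ and using compactness, we obtain a point $z\in Q$ that attains $\rho$ on every initial segment of the ordering.

Choose an ordering in which $S\cap S'$ and $S\cup S'$ are initial segments. Then

$$\rho(S\cap S')+\rho(S\cup S')=z(S)+z(S')\le\rho(S)+\rho(S'),$$

so $\rho$ is submodular.

Edmonds' greedy theorem [19] states that every nonnegative linear functional is maximized over the polymatroid of $\rho$ at a point attaining $\rho$ on all initial segments of some ordering. All these points lie in $Q$. Since $Q$ is compact, convex, closed under decreasing coordinates and contained in that polymatroid, the two sets coincide.

*Part (b).* We reduce from the #P-complete problem of counting the subsets of positive integers $c_1\le\dots\le c_T$ whose sum is a given integer $D\ge1$. Number the slots $1,\dots,T$, and rate the feeder at $c_T$.

Load $0$ has rating $c_T$, deadline $T$ and demand $D$. For each $i<T$ with $c_{i+1}>c_i$, load $i$ has rating $c_{i+1}-c_i$, deadline $i$ and demand $i(c_{i+1}-c_i)$. In slot $s$, the active loads other than load $0$ have total rating $c_T-c_s$.

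Let $Z$ be the random set of free slots. On every path, the free energy is at most

$$\min\{|Z|c_T,\ D+|Z|c_T-c(Z)\}.$$

A causal policy attains this bound. In each free slot, it serves the active loads $i\ge1$ at full rate and gives the remaining capacity to load $0$ until that load is complete.

The optimal expected cost is therefore

$$F(D)=C+\mathbb E\big(D-c(Z)\big)^+,$$

where $C$ does not depend on $D$. Since $Z$ is uniform over all subsets,

$$2^T\big(F(D+1)-2F(D)+F(D-1)\big)=\#\{Z:c(Z)=D\}.$$

Three evaluations of the optimal cost thus solve the counting problem. ∎
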